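\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dm}{\delta_{\min}}

\title{A Short Regret Analysis for Bandits with Anytime Knapsacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandits with anytime knapsacks (BwAK), the average cost must stay below a target $c$ after every round. Elumar, Tekin and Ya\u{g}an proved that their algorithm SUAK has instance-dependent regret $O(K\log T)$ with $K$ arms and horizon $T$. We give a short, self-contained proof of this theorem, for the same algorithm and under the same assumption. Their two excursion analyses of the budget are replaced by a one-step inequality for a single potential, built from the function $\log(1+e^x)$. The proof needs no stopping times, maximal inequalities or epochs. Our bound implies the original one with all of its constants, and it lowers the dependence of the skip term on the minimum cost gap from cubic to quadratic.
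\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner repeatedly chooses among actions whose rewards it can discover only by trying them. \emph{Bandits with Knapsacks} (BwK) adds a random cost to each action and a budget for the whole horizon \citep{bks}. \citet{ety} study a stricter model, \emph{Bandits with Anytime Knapsacks} (BwAK), in which the first $t$ rounds may cost at most $ct$, for every $t$. Their algorithm SUAK solves an optimistic linear program (LP) and steers the unspent budget, called the \emph{slack}, toward a reserve of order $\log t$. Their main result \citep[Theorem~4.7]{ety} is an explicit $O(K\log T)$ regret bound. This paper gives a simpler proof of that result.

\subsection{Limitations of the Existing Analysis}

The slack causes regret in two ways. When it is nearly zero, the learner has to skip rounds. When it is large at the horizon, budget has been wasted. SUAK pushes the slack toward the reserve, but only in rounds where it mixes two arms and its estimates are accurate. Other rounds can push the slack in the wrong direction, and most of the original proof is spent on them.

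To bound the waste, \citet[Lemma~4.5]{ety} build an auxiliary process, localize it using Ville's inequality, and apply optional stopping to each of its excursions. To count the skips, their Lemma~4.6 cuts time into dyadic epochs, restarts at every exploratory pull and every confidence failure, and treats three kinds of low-slack excursion. Each restart is charged $O(1/(c\dm))$ skips, where $\dm$ is the least distance from $c$ to the mean cost of an arm. This gives a skip term that is cubic in $1/\dm$.

\subsection{On the Role of a Lipschitz Potential}

We measure the slack with the softplus function $\phi(x)=\theta^{-1}\log(1+e^{\theta x})$. It is an increasing concave function of $e^{\theta x}$, so a negative drift makes it decrease in expectation, as it would an exponential. Unlike an exponential, it is $1$-Lipschitz. A round with the wrong drift therefore costs a bounded amount wherever the slack is, and the analysis never has to stop or restart.

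Our potential has one copy of $\phi$ that penalizes nearly empty slack and one that penalizes slack far above the reserve. When SUAK mixes two arms, each copy is either pushed down by the drift or is already $O(1/t)$.

\subsection{Contributions}

\begin{enumerate}[leftmargin=*]
\item \textbf{One Potential:} A single telescoping sum accounts for skips, wasted budget and the effect of exploration on the slack (Theorem~\ref{thm:main}). It replaces Lemmas~4.5 and~4.6 of \citet{ety}.
\item \textbf{A Stronger Bound:} The original theorem follows with its constants (Corollary~\ref{cor:original}), and the skip term improves by a factor of order $1/\dm$.
\item \textbf{Elementary Tools:} We use only LP duality and the inequalities of Jensen and Hoeffding. Every property of SUAK that we need is proved here.
\end{enumerate}

The model and related work are in \S\ref{sec:problem}, and SUAK is recalled in \S\ref{sec:alg}. The theorem is proved in \S\ref{sec:analysis}, and \S\ref{sec:concl} concludes. The Appendix proves four short lemmas.

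\section{Problem Statement}\label{sec:problem}

The action set $\mathcal A=[K]\cup\{\bot\}$ consists of $K$ arms and a null arm $\bot$. Each pull of $i\in[K]$ returns a fresh, independent reward--cost pair from a fixed distribution on $[0,1]^2$ with mean $(\mu_i,\rho_i)$. The two coordinates may be dependent. The null arm returns $(0,0)$. In round $t$ the learner pulls $i(t)$, earns $r(t)$ and pays $c(t)$. Given $0<c<1$, the slack is
\[
L_t:=ct-\sum_{s\le t}c(s),\qquad L_0=0,
\]
and the anytime constraint is $L_t\ge0$ for all $t$. We write $\E_t$ for expectation given the history before round $t$. Table~\ref{tab:notation} lists the statistics that are formed from this history.

\textbf{Linear Relaxation.} With $\pi$ ranging over probability vectors on $\mathcal A$, the benchmark and the regret are
\begin{equation}\label{eq:lp}
r^*:=\max\{\langle\mu,\pi\rangle:\langle\rho,\pi\rangle\le c\},
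\qquad R_T:=Tr^*-\E\sum_{t\le T}r(t).
\end{equation}
A \emph{base} is the support of a vertex of this LP. It is either a singleton $\{i\}$ with $\rho_i\le c$, or a pair $(h,\ell)$ with $\rho_h>c>\rho_\ell$, mixed so that the mean cost is $c$. We write $r_\I$ for the mean reward at the vertex with support $\I$.

Fix any optimal solution $(\nu^*,\lambda^*)$ of the dual LP, which minimizes $\nu+c\lambda$ subject to $\lambda\ge0$ and $\nu+\lambda\rho_i\ge\mu_i$ for all $i\in\mathcal A$. The reduced costs $g_i:=\nu^*+\lambda^*\rho_i-\mu_i$ are nonnegative, and $g_\bot=\nu^*$. Strong duality gives $r^*=\nu^*+c\lambda^*$, so
\begin{equation}\label{eq:dual}
r^*-\mu_i=g_i+\lambda^*(c-\rho_i),\qquad i\in\mathcal A.
\end{equation}

\begin{table}[ht]
\centering
\caption{Notation. For the null arm, all means, radii and confidence bounds are $0$.}\label{tab:notation}
\begin{tabular}{ll}
\toprule
$N_i(t)$ & number of pulls of $i$ in rounds $1,\dots,t-1$\\
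$\bar\mu_i(t),\ \bar\rho_i(t)$ & average reward and cost of those pulls\\
$a_i(t),\ \epsilon_i(t)$ & the radii $\sqrt{1.5\log t/N_i(t)}$ and $\sqrt{3\log t/N_i(t)}$\\
$\mu_i^U(t),\ \rho_i^L(t)$ & projections of $\bar\mu_i(t)+\epsilon_i(t)$ and $\bar\rho_i(t)-\epsilon_i(t)$ onto $[0,1]$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\textbf{Bandits with anytime knapsacks:} The closest work is \citet{ety}, and we know of no other proof of their theorem. We keep their good event, their count of classification pulls, their estimates of the mixing probability and of the drift, and their idea of charging a suboptimal base to an under-sampled arm. Lemmas~\ref{lem:count}--\ref{lem:optimism} are shorter derivations of these ingredients. They also use, within each excursion, the fact that a skip lowers a decreasing function of the slack. What we add is a potential that works over the whole horizon. Table~\ref{tab:compare} compares the bounds.

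\textbf{Bandits with knapsacks:} \citet{fj} obtain logarithmic regret by choosing an optimistic base and steering the budget within it. Reduced costs appear in the regret decomposition of \citet{lsy} and as the Lagrangian gaps of \citet{ss}. \citet{by} obtains logarithmic regret for general constraints, but allows $\widetilde O(\sqrt T)$ violation.

\textbf{Replenishable budgets:} \citet{kk} steer a replenishable budget toward a logarithmic threshold, and bound the regret through the leftover budget and the number of null pulls. Their algorithm knows $T$, and they assume a unique optimal support. \citet{csm} prove $\widetilde O(\sqrt T)$ bounds in a model where outcomes are revealed before each decision.

\textbf{Drift and clipping arguments:} Exponential potentials for processes with negative drift are classical \citep{hajek}. Adding the change of a potential to the per-round loss is the drift-plus-penalty method \citep{neelybook}. \citet{neely} uses a two-sided exponential potential to hold a queue near a logarithmic level, and our potential is a Lipschitz variant of that idea. In Lemma~\ref{lem:optimism} we discard confidence radii below the gap, a standard device that \citet{sj} call clipping.

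\begin{table}[ht]
\centering
\caption{Logarithmic terms in the regret of SUAK, up to absolute constants. The gaps are defined in \S\ref{sec:analysis}.}\label{tab:compare}
\renewcommand{\arraystretch}{2.1}
\begin{tabular}{lll}
\toprule
Work & Control of the slack & Regret bound\\
\midrule
This paper & one potential & $\dfrac{K\log T}{\dm^3\Delta_{\min}}+\dfrac{r^*K\log T}{c\dm^2}$\\
\citet{ety} & two excursion analyses & $\dfrac{K\log T}{\dm^3\Delta_{\min}}+\dfrac{r^*K\log T}{c\dm^2}+\dfrac{\nu^*K\log T}{c\dm^3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{The SUAK Algorithm}\label{sec:alg}

We restate Algorithm~2 of \citet{ety} in terms of the slack. Let $N_p(t)$ be the number of rounds of types 1 and 3 below among the first $t$ rounds, and let $S_p(t)$ be their total cost. In round $t$, SUAK follows the first rule that applies, breaking ties deterministically.

\begin{enumerate}[leftmargin=*]
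\item \textbf{Classification skip.} If $S_p(t-1)+1>cN_p(t-1)$, pull $\bot$.
\item \textbf{Global skip.} If $L_{t-1}+c<1$, pull $\bot$.
\item \textbf{Classification pull.} If some $i\in[K]$ has $N_i(t)=0$ or $|\bar\rho_i(t)-c|\le7a_i(t)$, pull such an arm.
\item \textbf{LP round.} Let $\I_t$ be the support of an optimal vertex of the \emph{optimistic LP}, which is \eqref{eq:lp} with $(\mu^U(t),\rho^L(t))$ in place of $(\mu,\rho)$. Set
\begin{align*}
\delta^L(t)&:=\min_{i\in[K]}\bigl(|\bar\rho_i(t)-c|-a_i(t)\bigr), &
\omega(t)&:=\frac{\delta^L(t)}{2+\delta^L(t)-c},\\
\beta(t)&:=\log t/\omega^2(t), & b(t)&:=L_{t-1}+c-\beta(t).
\end{align*}
If $\I_t$ is a singleton, pull its arm. If $\I_t=\{j,k\}$ with $\bar\rho_j(t)>\bar\rho_k(t)$, pull $j$ with probability
\[
p(t):=\operatorname{proj}_{[\omega(t),\,1-\omega(t)]}\frac{b(t)-\bar\rho_k(t)}{\bar\rho_j(t)-\bar\rho_k(t)},
\]
and pull $k$ otherwise.
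\end{enumerate}

Rule~2 keeps $L_t\ge0$, and round $1$ is always a classification skip. In an LP round, $\beta(t)$ is the reserve, and $0<\omega(t)<1/2$ because $0<\delta^L(t)<1$.

\section{Analysis of SUAK}\label{sec:analysis}

We first state three facts about SUAK and one about the softplus function. The proof of the theorem then checks one inequality for each kind of round.

\subsection{Gap-Dependent Regret Bound}

\begin{definition}[Gaps]
The gap of a base is $\Delta_\I:=r^*-r_\I$. For $i\in[K]$, let $\Delta_{\min,i}$ be the least positive gap of a base containing $i$, or $\infty$ if there is none, and let $\Delta_{\min}:=\min_i\Delta_{\min,i}$. The cost gaps are $\delta_i:=|\rho_i-c|$ for $i\in\mathcal A$, and $\dm:=\min_{i\in[K]}\delta_i$.
\end{definition}

\begin{definition}[Good round]
Round $t$ is \emph{good} if $|\bar\rho_i(t)-\rho_i|\le a_i(t)$ and $|\bar\mu_i(t)-\mu_i|\le\epsilon_i(t)$ for every $i\in[K]$ with $N_i(t)>0$.
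\end{definition}

\begin{assumption}\label{ass}
$\dm>0$.
\end{assumption}

Throughout, Assumption~\ref{ass} holds, $T\ge3$ is fixed, $t\le T$, and
\[
\theta:=\dm^2<1.
\]
We also take $r^*>0$, since otherwise $R_T\le0$ and the theorem is trivial. The history before round $t$ determines the type of the round, whether it is good, and all quantities computed in rule~4.

\begin{lemma}[Exceptional rounds]\label{lem:count}
Let $M$ count the rounds up to $T$ that are classification pulls or are not good, and let $S$ count the classification skips up to $T$. Then
\[
cS\le M+2,\qquad \E M\le\sum_{i=1}^K\frac{98\log T}{\delta_i^2}.
\]
\end{lemma}
See Appendix~\ref{app:count}.

\begin{lemma}[Good LP rounds]\label{lem:lp}
In a good LP round $t$, the following hold.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For all $q\in\mathcal A$, $0\le\mu_q^U(t)-\mu_q\le2\epsilon_q(t)$ and $0\le\rho_q-\rho_q^L(t)\le2\epsilon_q(t)\le\delta_q/2$. The optimistic LP has value at least $r^*$, and $\I_t$ is a base other than $\{\bot\}$.
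\item $\frac29\dm\le\omega(t)\le\dm$.
\item Suppose $|\I_t|=2$, and let $m_t:=\E_t[L_t-L_{t-1}]$. If $b(t)>1$, then $m_t\le-\theta/8$. If $b(t)<0$ and $\nu^*>0$, then $m_t\ge\theta/8$.
\end{enumerate}
\end{lemma}
See Appendix~\ref{app:lp}.

\begin{lemma}[Cost of optimism]\label{lem:optimism}
In a good LP round, let $\Gamma_t:=g_h+g_\ell$ if $\I_t=(h,\ell)$, and $\Gamma_t:=2\Delta_{\{i\}}$ if $\I_t=\{i\}$. In all other rounds let $\Gamma_t:=0$. Then
\[
\E\sum_{t\le T}\Gamma_t\le\sum_{i=1}^K\frac{3888\log T}{\dm\delta_i^2\Delta_{\min,i}}.
\]
\end{lemma}
See Appendix~\ref{app:optimism}.

\begin{lemma}[Softplus]\label{lem:softplus}
Let $\phi(x):=\theta^{-1}\log(1+e^{\theta x})$. Then $\max\{0,x\}\le\phi(x)\le e^{\theta x}/\theta$ and $0\le\phi'(x)\le1$ for all $x$, and $\phi'(x)\ge1/2$ for $x\ge0$. If a random variable $Y$ takes values in an interval of length one, then
\begin{equation}\label{eq:softplus}
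\E\,\phi(Y)\le\phi(\E Y+\theta/8).
\end{equation}
\end{lemma}
See Appendix~\ref{app:softplus}.

\begin{theorem}[Gap-dependent regret of SUAK]\label{thm:main}
Let $\Lambda:=\lambda^*+2\nu^*/c$, so that $r^*/c\le\Lambda\le2r^*/c$. Under Assumption~\ref{ass}, for every $T\ge3$,
\begin{equation}\label{eq:main}
R_T\le\sum_{i=1}^K\frac{3888\log T}{\dm\delta_i^2\Delta_{\min,i}}
+\Lambda\left(\sum_{i=1}^K\frac{196}{\delta_i^2}+\frac{35}{\dm^2}\right)\log T.
\end{equation}
\end{theorem}

\begin{proof}
Let $B:=22\,\theta^{-1}\log T$, and define
\[
U_t:=\phi(L_t-B),\qquad V_t:=\phi(1-L_t),\qquad \Phi_t:=\lambda^*U_t+\frac{2\nu^*}{c}V_t.
\]
Summing \eqref{eq:dual} over the pulled arms gives $R_T=\E\sum_{t\le T}g_{i(t)}+\lambda^*\E L_T$. Since $\lambda^*L_T\le\lambda^*B+\Phi_T$,
\begin{equation}\label{eq:telescope}
R_T\le\lambda^*B+\Phi_0+\E\sum_{t\le T}D_t,
\qquad\text{where } D_t:=\E_t\bigl[g_{i(t)}+\Phi_t-\Phi_{t-1}\bigr].
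\end{equation}
Given the past, $L_t$ lies in an interval of length one, so \eqref{eq:softplus} applies to $\E_tU_t$ and $\E_tV_t$. Also, because $\phi(x)\le e^{\theta x}/\theta$ and $e^{2\theta}<8$,
\begin{equation}\label{eq:far}
\phi(x)\le\xi_t:=\frac{8}{\theta t}\qquad\text{whenever } x\le2-\theta^{-1}\log t.
\end{equation}
We bound $D_t$ in five cases.

\smallskip
\emph{Classification skip.} Here $g_{i(t)}=\nu^*$ and the slack rises by $c$. So $U$ rises by at most $c$ and $V$ falls, which gives $D_t\le\nu^*+c\lambda^*\le c\Lambda$.

\smallskip
\emph{Global skip.} Here $L_t=L_{t-1}+c<1$. Since $\phi'\ge1/2$ on $[0,\infty)$, $V$ falls by at least $c/2$, which cancels $g_{i(t)}=\nu^*$. By \eqref{eq:far}, $U_t\le\xi_t$. Hence $D_t\le\Lambda\xi_t$.

\smallskip
\emph{Good LP round with $\I_t=\{i\}$.} By Lemma~\ref{lem:lp}(a), $i\in[K]$ and the slack has drift $c-\rho_i=\delta_i\ge\theta/8$. So \eqref{eq:softplus} gives $\E_tV_t\le V_{t-1}$ and $\E_tU_t\le U_{t-1}+2\delta_i$. By \eqref{eq:dual}, $\Delta_{\{i\}}=g_i+\lambda^*\delta_i$, and hence $D_t\le g_i+2\lambda^*\delta_i\le\Gamma_t$.

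\smallskip
\emph{Good LP round with two arms.} Here $L_t=b(t)+\beta(t)-c(t)$. By Lemma~\ref{lem:lp}(b) and $(9/2)^2+1<22$,
\[
\theta^{-1}\log t\le\beta(t)\le B-\theta^{-1}\log t.
\]
If $b(t)>1$, then $\E_tU_t\le U_{t-1}$ by Lemma~\ref{lem:lp}(c) and \eqref{eq:softplus}. Otherwise $L_t\le\beta(t)+1$, and $U_t\le\xi_t$ by \eqref{eq:far}. The term $V$ matters only when $\nu^*>0$, and then it is treated in the same way. If $b(t)<0$, then $\E_tV_t\le V_{t-1}$. Otherwise $L_t\ge\beta(t)-1$, and $V_t\le\xi_t$. As $U$ and $V$ are nonnegative, each rises by at most $\xi_t$ in expectation. Hence $D_t\le\Gamma_t+\Lambda\xi_t$.

\smallskip
\emph{Any other round.} Such a round is counted by $M$. Since $g_i\le\nu^*+\lambda^*\rho_i$ and $0\le\phi'\le1$,
\[
D_t\le\E_t\Bigl[\nu^*+\lambda^*c(t)+\lambda^*(c-c(t))^++\frac{2\nu^*}{c}(c(t)-c)^+\Bigr]
\le\nu^*+\lambda^*+\frac{2\nu^*}{c}(1-c)\le\Lambda.
\]

We insert these bounds into \eqref{eq:telescope}. Round $1$ is a classification skip, and $\Phi_0\le\Lambda\phi(1)\le3\Lambda/\theta$. Therefore
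\begin{align*}
R_T&\le\E\sum_{t\le T}\Gamma_t+\Lambda\Bigl(B+\frac3\theta+\sum_{t=2}^T\xi_t+\E[cS+M]\Bigr)\\
&\le\E\sum_{t\le T}\Gamma_t+\Lambda\Bigl(2\,\E M+(22+3+8+2)\frac{\log T}{\theta}\Bigr),
\end{align*}
where we used $cS\le M+2$ and $\theta<1<\log T$. Lemmas~\ref{lem:count} and~\ref{lem:optimism} now give \eqref{eq:main}.
\end{proof}

\begin{remark}[Why the skip term improves]
A classification pull raises $V$ by at most $1$, and a global skip lowers it by at least $c/2$. Each such pull is thus charged for at most $2/c$ global skips. The restart argument charges it for $O(1/(c\dm))$.
\end{remark}

\subsection{Recovering the Original Bound}

\begin{corollary}[Theorem~4.7 of \citealp{ety}]\label{cor:original}
Let $\eta:=\dm/(2+\dm-c)$. Under Assumption~\ref{ass}, for every $T\ge3$,
\begin{align*}
R_T\le{}&\sum_{i=1}^K\frac{3888\log T}{\dm\delta_i^2\Delta_{\min,i}}
+\frac{196Kr^*\log T}{c\dm^2}+\frac{41\lambda^*\log T}{\dm^2}\\
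&+\frac{27\nu^*}{c\eta}\left(\frac{96K\log T}{\dm^2}+6K+1\right)
+\left(1+\lambda^*+r^*\Bigl(1+\frac1c\Bigr)\right)\frac{5K}{2}.
\end{align*}
\end{corollary}

\begin{proof}
The second term of \eqref{eq:main} is at most $(196K+35)\Lambda\log T/\dm^2$. Since $r^*=\nu^*+c\lambda^*$,
\[
(196K+35)\Lambda=\frac{196Kr^*}{c}+35\lambda^*+(196K+70)\frac{\nu^*}{c}.
\]
Finally, $196K+70\le27\cdot96K/\eta$ because $\eta\le1$.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}

The regret bound of SUAK follows from a clipped sum of confidence radii and one telescoping potential. The potential uses little about the algorithm: in mixing rounds the slack drifts toward a logarithmic reserve, and every other round can be paid for directly. We have not improved the first term of \eqref{eq:main}. Its factor $1/\dm$ comes from the least probability of pulling an arm of the selected base, and we do not know whether it is needed. Another open question is whether one such potential per resource can handle several anytime constraints.

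\begin{thebibliography}{99}

\bibitem[Badanidiyuru et~al.(2013)]{bks}
A.~Badanidiyuru, R.~Kleinberg and A.~Slivkins.
Bandits with knapsacks. In \emph{FOCS}, pages 207--216, 2013.

\bibitem[Ben~Yahmed(2026)]{by}
A.~Ben~Yahmed.
Improved regret bounds for stochastic contextual bandits with general constraints. arXiv:2612.35010, 2026.

\bibitem[Chiefari et~al.(2026)]{csm}
E.~F. Chiefari, F.~E. Stradi and A.~Marchesi.
Online resource allocation with replenishable budgets. arXiv:2609.35384, 2026.

\bibitem[Elumar et~al.(2025)]{ety}
E.~C. Elumar, C.~Tekin and O.~Ya\u{g}an.
Bandits with anytime knapsacks. arXiv:2501.18560, 2025. Statement numbers refer to the current version.

\bibitem[Flajolet and Jaillet(2015)]{fj}
A.~Flajolet and P.~Jaillet.
Logarithmic regret bounds for bandits with knapsacks. arXiv:1510.01800, 2015.

\bibitem[Hajek(1982)]{hajek}
B.~Hajek.
Hitting-time and occupation-time bounds implied by drift analysis with applications. \emph{Advances in Applied Probability}, 14(3):502--525, 1982.

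\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Kumar and Kleinberg(2022)]{kk}
R.~Kumar and R.~Kleinberg.
Non-monotonic resource utilization in the bandits with knapsacks problem. In \emph{NeurIPS}, 2022. arXiv:2209.12013.

\bibitem[Li et~al.(2021)]{lsy}
X.~Li, C.~Sun and Y.~Ye.
The symmetry between arms and knapsacks: A primal-dual approach for bandits with knapsacks. In \emph{ICML}, pages 6483--6492, 2021.

\bibitem[Neely(2006)]{neely}
M.~J. Neely.
Super-fast delay tradeoffs for utility optimal fair scheduling in wireless networks. \emph{IEEE Journal on Selected Areas in Communications}, 24(8):1489--1501, 2006.

\bibitem[Neely(2010)]{neelybook}
M.~J. Neely.
\emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.

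\bibitem[Sankararaman and Slivkins(2021)]{ss}
K.~A. Sankararaman and A.~Slivkins.
Bandits with knapsacks beyond the worst case. In \emph{NeurIPS}, 2021. arXiv:2002.00253.

\bibitem[Simchowitz and Jamieson(2019)]{sj}
M.~Simchowitz and K.~Jamieson.
Non-asymptotic gap-dependent regret bounds for tabular MDPs. In \emph{NeurIPS}, 2019. arXiv:1905.03814.

\end{thebibliography}

\appendix
\section{Proofs of the Lemmas}

We use two results of \citet{hoeffding}. \emph{Hoeffding's inequality} says that the average of $n$ i.i.d.\ variables in $[0,1]$ differs from its mean by more than $x$ with probability at most $2e^{-2nx^2}$. \emph{Hoeffding's lemma} says that $\E e^{\theta Y}\le e^{\theta\E Y+\theta^2/8}$ if $Y$ takes values in an interval of length one. We drop the argument $t$ when the round is fixed.

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

\begin{proof}
If $t$ is the last classification skip up to $T$, then $cS\le cN_p(t-1)+c<S_p(t-1)+2\le M+2$.

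Apply Hoeffding's inequality to the first $n$ samples of each arm, for each $1\le n<t$. Round $1$ is good, and round $t\ge2$ fails to be good with probability at most
\[
2K(t-1)(t^{-3}+t^{-6})\le\frac{2K}{t(t+1)}.
\]
These bounds sum to at most $K$.

A classification pull of $i$ in a good round has either $N_i=0$ or $\delta_i\le|\bar\rho_i-c|+a_i\le8a_i$. In both cases $N_i\le96\log T/\delta_i^2$, so there are at most $96\log T/\delta_i^2+1$ such pulls. Hence $\E M\le\sum_i(96\log T/\delta_i^2+2)\le\sum_i98\log T/\delta_i^2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lp}}\label{app:lp}

\begin{proof}
Rule~3 did not apply, so every $i\in[K]$ has $7a_i<|\bar\rho_i-c|\le\delta_i+a_i$. Thus $a_i<\delta_i/6$.

(a) The inequalities follow from goodness and $a_i\le\epsilon_i=\sqrt2\,a_i\le\delta_i/4$, and they are trivial for $\bot$. Since $\mu^U\ge\mu$ and $\rho^L\le\rho$, the optimistic value is at least $r^*>0$, which rules out $\I_t=\{\bot\}$. For each $q$, the numbers $\rho_q$, $\rho_q^L$ and $\bar\rho_q$ lie strictly on the same side of $c$. So the vertices of the two LPs have the same supports, and $\I_t$ is a base. Moreover, if $\I_t=(h,\ell)$, then $h$ is the arm pulled with probability $p$.

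(b) Each $|\bar\rho_i-c|-a_i$ lies in $[\delta_i-2a_i,\delta_i]$, so $\frac23\dm\le\delta^L\le\dm$. The denominator of $\omega$ lies in $[1,3]$.

(c) Let $\I_t=(h,\ell)$. Then $m_t=(1-p)\delta_\ell-p\,\delta_h$, where $\dm\le\delta_h\le1-c$ and $\delta_\ell\le c$. The definition of $\omega$ gives
\[
(1-\omega)\dm\ge(1-\omega)\delta^L=\omega(2-c).
\]
If $b>1$, then $p=1-\omega$, and
\[
m_t\le\omega c-\omega(2-c)=-2\omega(1-c)\le-\tfrac49\dm^2\le-\theta/8.
\]
Now let $b<0$ and $\nu^*>0$. Since $g_\bot=\nu^*>0$, complementary slackness shows that an optimal solution of \eqref{eq:lp} avoids $\bot$. So some $i\in[K]$ has $\rho_i\le c$, and $\dm\le\delta_i\le c=\delta_\bot$. Thus $\delta_\ell\ge\dm$ even if $\ell=\bot$. As $p=\omega$,
\[
m_t\ge\omega(2-c)-\omega(1-c)=\omega\ge\theta/8.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:optimism}}\label{app:optimism}

\begin{proof}
We first use Lemma~\ref{lem:lp}(a) to show that, in a good LP round,
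\begin{equation}\label{eq:width}
\Gamma_t\le12\max_{q\in\I_t}\epsilon_q/\delta_q.
\end{equation}
If $\I_t=\{i\}$, then $r^*\le\mu_i^U$, so $\Gamma_t\le4\epsilon_i$. If $\I_t=(h,\ell)$, let $d:=\delta_h+\delta_\ell\le1$, and consider the line through $(\rho_h^L,\mu_h^U)$ and $(\rho_\ell^L,\mu_\ell^U)$. Its slope $s$ satisfies $|s|\le2/d$, because $\rho_h^L-\rho_\ell^L\ge d/2$. Its height at $c$ is the optimistic value. So for $q\in\{h,\ell\}$,
\[
r^*\le\mu_q^U+s(c-\rho_q^L)\le\mu_q+s(c-\rho_q)+6\epsilon_q/d.
\]
By \eqref{eq:dual}, this says $g_q\le(s-\lambda^*)(c-\rho_q)+6\epsilon_q/d$. Multiply by $d/\delta_q\ge1$ and add over the two arms. The terms with $s-\lambda^*$ cancel, leaving $g_h+g_\ell\le6\epsilon_h/\delta_h+6\epsilon_\ell/\delta_\ell$. This proves \eqref{eq:width}.

For $i\in[K]$, let $C_i:=432\log T/\delta_i^2$. Put $u_i(n):=\sqrt{C_i/n}$ if $1\le n\le C_i/\Delta_{\min,i}^2$, and $u_i(n):=0$ otherwise. Put $u_\bot:=0$.

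Suppose $\Gamma_t>0$. Then $0<\Delta_{\I_t}\le\Gamma_t$. This is clear for a singleton. For a pair, averaging \eqref{eq:dual} over the base shows that $\Delta_{\I_t}$ is a convex combination of $g_h$ and $g_\ell$ with positive weights. An arm $q$ attaining the maximum in \eqref{eq:width} is non-null because $\epsilon_\bot=0$, so
\[
\Delta_{\min,q}\le\Gamma_t\le\sqrt{C_q/N_q(t)}.
\]
Hence $\Gamma_t\le u_q(N_q(t))$. By Lemma~\ref{lem:lp}(b), $q$ is pulled with probability at least $2\dm/9$. Therefore, in every round,
\[
\Gamma_t\le\frac{9}{2\dm}\,\E_t\bigl[u_{i(t)}(N_{i(t)}(t))\bigr].
\]
The pair $(i(t),N_{i(t)}(t))$ takes each value at most once, and $\sum_{1\le n\le x}n^{-1/2}\le2\sqrt x$. We conclude that
\[
\E\sum_{t\le T}\Gamma_t\le\frac{9}{2\dm}\sum_{i=1}^K\sum_{n\ge1}u_i(n)
\le\frac{9}{\dm}\sum_{i=1}^K\frac{C_i}{\Delta_{\min,i}}
=\sum_{i=1}^K\frac{3888\log T}{\dm\delta_i^2\Delta_{\min,i}}.\qedhere
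\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:softplus}}\label{app:softplus}

\begin{proof}
The pointwise bounds follow from $\max\{0,\log z\}\le\log(1+z)\le z$ for $z>0$, and from $\phi'(x)=1/(1+e^{-\theta x})$. By Jensen's inequality and Hoeffding's lemma,
\[
\E\,\phi(Y)\le\theta^{-1}\log\bigl(1+\E e^{\theta Y}\bigr)
\le\theta^{-1}\log\bigl(1+e^{\theta(\E Y+\theta/8)}\bigr)=\phi(\E Y+\theta/8).\qedhere
\]
\end{proof}

\end{document}
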